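\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Effective Length of Correlated Side Information for Arbitrary Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A string of $n$ symbols is to be compressed with the help of $m$ symbols from a correlated source, known to both the encoder and the decoder. In the model of Beirami and Fekri, the two sources are linked through $t$ hidden symbols. For regular parametric families, they found that the side information is asymptotically worth $m^\star=(1/m+2/t)^{-1}$ symbols of the source itself. We determine how far this law extends to all families of memoryless sources and all priors, at finite lengths, with redundancy averaged over the prior. Let $u=\min\{m,t\}$ and $\Lambda=\log^+(u/n)/\log(2+m/t)$. We prove that the law holds for all such families, up to constant factors in the redundancy and in the effective length, if and only if $\Lambda$ is bounded. It always holds up to factors $O(1+\Lambda)$. The failure can be complete: for $m\gg n$ and every finite $t$, there is a family on a large finite alphabet for which the correlated side information gives almost no gain, while $m$ symbols of the source itself shorten the code by a factor of about $(m/n)/\ln(m/n)$. For unlimited memory, we prove a sharp inequality that extends the coefficient $2$ in $m^\star$ to nonparametric families.
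\end{abstract}

\section{Introduction}
\label{sec:intro}

A network packet is too short to teach a compressor the statistics of its source. One remedy is for the encoder and the decoder to share a memory of earlier traffic~\cite{BF12}. That traffic usually comes from a different, though related, source. A designer therefore needs to know how much of the right data the available data can replace.

Beirami and Fekri~\cite{BF19} gave this question a precise form. In their model, the parameters of the two sources are independent draws from the posterior given a hidden string of length $t$. A string of length $n$ from the first source is compressed using a string of length $m$ from the second. For a regular $d$-parameter family with Jeffreys' prior, they used asymptotic normality to obtain the redundancy
\begin{equation}
\frac d2\log\Big(1+\frac{n}{m^\star}\Big)+o(1),\qquad \frac1{m^\star}\triangleq\frac1m+\frac2t ,
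\label{eq:BF}
\end{equation}
as $n$, $m$ and $t$ grow. The side information thus acts like $m^\star$ symbols from the first source.

Neither the correlation model nor $m^\star$ refers to a dimension or to Fisher information. This suggests a law that is valid for every family. In this paper, we settle when such a law holds up to constant factors for memoryless sources. A symbol may be a whole packet with arbitrary internal dependence, but different symbols are independent given the source.

Let $R^{n,m,t}$ be the prior-averaged redundancy with correlated side information at both ends. Let $R^{n,s}$ be the same quantity when the side information consists of $s$ symbols from the source being compressed. Put
\begin{equation}
u\triangleq\min\{m,t\},\qquad \Lambda\triangleq\frac{\log^+(u/n)}{\log(2+m/t)},
\label{eq:Lambda}
\end{equation}
where $\log^+x=\max\{\log x,0\}$. Note that $m^\star\le u\le3m^\star$. We prove, for every memoryless family, every prior, and all lengths, that
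\begin{equation}
\tfrac12R^{n,2u}\;\le\;R^{n,m,t}\;\le\;(2\Lambda+4)\,R^{n,\lfloor u/(2\Lambda+2)\rfloor},
\label{eq:main}
\end{equation}
and we show that $\Lambda$ cannot be replaced by a constant in any regime where it is unbounded. The paper proceeds as follows.
\begin{itemize}
\item In Section~\ref{sec:motivation}, we explain why a law free of regularity conditions is needed, and review earlier work.
\item In Sections~\ref{sec:setup} and~\ref{sec:properties}, we define the problem and collect its basic properties.
\item In Section~\ref{sec:redundancy}, we prove~\eqref{eq:main}, a sharp inequality for unlimited memory, and bounds on the maximin redundancy.
\item In Section~\ref{sec:short}, we construct families for which the effective length is smaller than $m^\star$ by an unbounded factor. We deduce that the law holds up to constants exactly when $\Lambda$ is bounded. For large $t$, we also find the exponent of the worst-case ratio $R^{n,m,t}/R^{n,m/\kappa}$ for each integer $\kappa$.
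\item In Section~\ref{sec:gain}, we translate these results into statements on the side information gain.
\item In Section~\ref{sec:case}, we apply them to packets generated by hidden Markov models.
\item Section~\ref{sec:conclusion} concludes and states what remains open.
\end{itemize}

\section{Motivation}
\label{sec:motivation}

For a fixed regular family, the redundancy without side information is $\frac d2\log n+O(1)$~\cite{CB}. Side information can remove no more than this, so the relative saving vanishes as $n$ grows. The saving is large when the family is rich compared with the packet, and an expansion for a fixed family gives no guarantee there. Many useful families also have singular Fisher information or infinitely many parameters. A comparison between $R^{n,m,t}$ and $R^{n,s}$ avoids these difficulties, because $R^{n,s}$ is a difference of two ordinary redundancies.

Side information from the same source is studied in~\cite{BF12}, and as batch universal prediction in~\cite{BG}. For two different sources, the closest results known to us are parametric. Besides~\cite{BF19}, Wu, Manton, Aickelin and Zhu~\cite{WMAZ} derived asymptotics of the conditional mutual information in Bayesian transfer learning. Reznik~\cite{Reznik} obtained a harmonic law for the effective training length of a weighted Krichevsky--Trofimov code on a fixed alphabet.

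The second source is a posterior sample, so the side information may also be viewed as synthetic data from a model trained on $t$ symbols. For zero-one loss, it is classical that using a posterior sample costs at most a factor of two~\cite{HKS}; see~\cite{XR} for related bounds on the Bayes excess risk. Such arguments do not carry over to code length, since relative entropy has no triangle inequality. Dohmatob et al.~\cite{Dohmatob} computed the effect of synthetic data on scaling laws in specific models. Barzilai and Shamir~\cite{BS} showed that, without regularity, maximum likelihood can fail after one round of synthetic data. Our negative results concern the optimal code, and hence every method of using the side information.

Our proofs use conditionally independent copies of a random variable, the device introduced by Zhang and Yeung~\cite{ZY} for non-Shannon inequalities (see also~\cite{MMRV}). We use a whole family of copies, indexed by subsets, and bound their joint information from below in Lemma~\ref{lem:count} (appendix). The error-free case of that lemma is the kind of entropy counting used for key predistribution~\cite{BC}, and its binomial coefficient is that of Bollob\'as's set-pair inequality~\cite{Bollobas}. What we need in addition is an error term that does not grow in proportion to the number of copies.

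\section{Problem Setup}
\label{sec:setup}

We write $\log$ for the logarithm in base $2$ and $[k]$ for $\{1,\dots,k\}$.

\begin{definition}
A \emph{model} consists of standard Borel spaces $\mathcal X$ and $\Theta$, a measurable family $(\mu_\theta)_{\theta\in\Theta}$ of distributions on $\mathcal X$, and a prior $w$ on $\Theta$. The source $\theta$ emits i.i.d.\ symbols with law $\mu_\theta$. We require only that $I(X_1;\theta)<\infty$ when $\theta\sim w$ and $X_1\sim\mu_\theta$.
\end{definition}

The requirement is automatic on a finite alphabet. The correlation model of~\cite{BF19} is the Markov chain
\begin{equation}
X^n\;-\;\theta\;-\;Z^t\;-\;\phi\;-\;Y^m .
\label{eq:chain}
\end{equation}
Here $\theta\sim w$ emits $X^n$ and $Z^t$. The parameter $\phi$ is drawn from the posterior given $Z^t$, and it emits $Y^m$. Throughout, $n,m,t$ are positive integers. Let $\tilde X^s$ be $s\ge0$ further symbols emitted by $\theta$. Define
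\begin{align*}
R^{n}&\triangleq I(X^n;\theta), & R^{n,s}&\triangleq I(X^n;\theta|\tilde X^s),\\
R^{n,m,t}&\triangleq I(X^n;\theta|Y^m), & R^{n,\infty,t}&\triangleq I(X^n;\theta|\phi).
\end{align*}
The last quantity describes unlimited memory, where the second source is known exactly.

These are the average redundancies of strictly lossless prefix codes, designed with knowledge of the model and of $t$, when the side information is at both ends. Indeed, on a finite alphabet the best such code has expected length within one bit of
\[
H(X^n|Y^m)=nh+R^{n,m,t},\qquad h\triangleq H(X_1|\theta).
\]
As usual, we ignore this rounding.

\section{Properties of the Correlation Model}
\label{sec:properties}

The following facts are used repeatedly. Their proofs rely on the elementary identities in Lemma~\ref{lem:facts} (appendix).

\begin{lemma}
\label{lem:sym}
The law of $(\theta,Z^t,\phi)$ is unchanged by swapping $\theta$ and $\phi$, or by permuting the symbols of $Z^t$. Given $\phi$, the $t+m$ symbols of $(Z^t,Y^m)$ are i.i.d.\ with law $\mu_\phi$.
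\end{lemma}
\begin{IEEEproof}
Given $Z^t$, the two parameters are i.i.d., and their conditional law is a symmetric function of $Z^t$. In particular, $(\phi,Z^t)$ has the law of $(\theta,Z^t)$. Finally, $Y^m$ is independent of $Z^t$ given $\phi$.
\end{IEEEproof}

\begin{lemma}
\label{lem:mono}
The sequence $r_j\triangleq I(X_{j+1};\theta|X^j)$ is nonincreasing, and
\[
R^{n,s}=R^{n+s}-R^s=\sum_{j=s}^{s+n-1}r_j .
\]
Hence $R^{n,s}$ is nonincreasing in $s$. Both $R^{n,s}$ and $R^{n,m,t}$ are nondecreasing in $n$, and both are nonincreasing in $n$ after division by $n$. In particular,
\begin{equation}
R^{s,s}\le\max\{1,s/n\}\,R^{n,s}.
\label{eq:ss}
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:facts} and exchangeability,
\[
I(X_{j+2};\theta|X^{j+1},Y^m)\le I(X_{j+2};\theta|X^{j},Y^m)=I(X_{j+1};\theta|X^{j},Y^m),
\]
and the same holds without $Y^m$. All claims now follow from the chain rule.
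\end{IEEEproof}

\begin{lemma}
\label{lem:split}
We have
\[
R^{n,m,t}=R^{n,t}+I(X^n;Z^t|Y^m),\qquad R^{n,\infty,t}=R^{n,t}+I(X^n;Z^t|\phi).
\]
If $Z'$ consists of the symbols of $Z^t$ at $s$ fixed positions, then $I(X^n;Z^t|Z')=R^{n,s}-R^{n,t}$.
\end{lemma}
\begin{IEEEproof}
Let $V$ be $Y^m$, $\phi$, or $Z'$. Lemma~\ref{lem:facts} gives $I(X^n;\theta|V)=I(X^n;Z^t|V)+I(X^n;\theta|V,Z^t)$. The last term equals $R^{n,t}$, because $V$ is independent of $(X^n,\theta)$ given $Z^t$.
\end{IEEEproof}

\section{Average Redundancy}
\label{sec:redundancy}

\subsection{A Lower Bound}

We first show that correlated side information is never worth much more than $u$ symbols of the source itself. Data processing alone does not give this when $m<t$, since $Y^m$ is produced from all $t$ hidden symbols.

\begin{theorem}
\label{thm:lower}
For every model,
\[
R^{n,m,t}\ge\max\big\{R^{n,t},\tfrac12R^{n,2m}\big\}\ge\tfrac12R^{n,2u}.
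\]
\end{theorem}
\begin{IEEEproof}
The bound $R^{n,t}$ follows from Lemma~\ref{lem:split}. For the other bound, Lemma~\ref{lem:facts} gives
\begin{align*}
R^{n,m}&=I(X^n;Y^m|\tilde X^m)+I(X^n;\theta|\tilde X^m,Y^m)\\
&\le I(\phi;Y^m|\tilde X^m)+I(X^n;\theta|Y^m)=R^{m,m,t}+R^{n,m,t},
\end{align*}
where the last step swaps the two sources. For $n\ge m$, Lemma~\ref{lem:mono} yields $R^{n,m,t}\ge\frac12R^{n,m}\ge\frac12R^{n,2m}$. For $n<m$, we use the case $n=m$ to obtain
\[
R^{n,m,t}\ge\frac nmR^{m,m,t}\ge\frac n{2m}R^{m,m}\ge\frac n2r_{2m}\ge\frac12R^{n,2m}.
\]
\end{IEEEproof}

\subsection{Unlimited Memory}

The next theorem bounds the redundancy by a chord of the curve $s\mapsto R^{n,s}$ through $s=t$, extended back to $s=0$.

\begin{theorem}
\label{thm:infinite}
For every model and all integers $0\le s<t$,
\begin{equation}
R^{n,t}\le R^{n,\infty,t}\le R^{n,t}+\frac t{t-s}\big(R^{n,s}-R^{n,t}\big).
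\label{eq:chord}
\end{equation}
If $n$ is fixed and $R^{n,s}\sim Ks^{-\alpha}$ as $s\to\infty$, with $K,\alpha>0$, then
\begin{equation}
\limsup_{t\to\infty}\frac{R^{n,\infty,t}}{R^{n,t}}\le1+\alpha .
\label{eq:alpha}
\end{equation}
For each $\alpha\in(0,1]$, some model attains equality in~\eqref{eq:alpha}.
\end{theorem}
\begin{IEEEproof}
For $0\le j<t$, let $e_j=I(X^n;Z_{j+1}|\phi,Z^j)$. By Lemma~\ref{lem:sym},
\[
e_j=I(X^n,Z^j;Z_{j+1}|\phi)=I(X^n,Z^j;Z_t|\phi),
\]
so $e_j$ is nondecreasing. Averaging as in Han's inequality~\cite{Han}, we get
\[
I(X^n;Z^t|\phi)=\sum_{j=0}^{t-1}e_j\le\frac t{t-s}\sum_{j=s}^{t-1}e_j=\frac t{t-s}I(X^n;Z^t|\phi,Z^s).
\]
Since $X^n$ is independent of $\phi$ given $Z^t$, dropping $\phi$ can only increase the last term. Lemma~\ref{lem:split} now gives~\eqref{eq:chord}.

Taking $s=\lfloor\lambda t\rfloor$ bounds the left side of~\eqref{eq:alpha} by $1+(\lambda^{-\alpha}-1)/(1-\lambda)$. Letting $\lambda\uparrow1$ proves~\eqref{eq:alpha}.

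For equality, let $\theta$ have independent coordinates $\theta_j\sim\mathcal N(0,1/c_j)$. Let a symbol be $\theta$ plus independent standard Gaussian noise in each coordinate. Then $\theta_j$ and $\phi_j$ are jointly Gaussian with correlation $t/(t+c_j)$, so
\[
R^{n,t}=\frac12\sum_j\log\Big(1+\frac n{t+c_j}\Big),\qquad
R^{n,\infty,t}=\frac12\sum_j\log\Big(1+\frac n{t+c_j}+\frac{nt}{(t+c_j)^2}\Big).
\]
A single coordinate gives $\alpha=1$ and limiting ratio $2$. For $\alpha<1$, take $c_j=j^\gamma$ for all $j\ge1$, where $\gamma=1/(1-\alpha)$. Comparing sums with integrals shows that $R^{n,t}\sim Kt^{-\alpha}$ for some $K>0$, and that the ratio tends to
\[
1+\frac{\int_0^\infty(1+x^\gamma)^{-2}dx}{\int_0^\infty(1+x^\gamma)^{-1}dx}=1+\Big(1-\frac1\gamma\Big)=1+\alpha .
\]
\end{IEEEproof}

Under the hypothesis of~\eqref{eq:alpha}, knowing the second source is asymptotically worth at least $(1+\alpha)^{-1/\alpha}t$ symbols of the first, which exceeds $t/e$. For $\alpha=1$ this is the value $t/2$ in~\eqref{eq:BF}. Thus the coefficient $2$ is a valid bound for every model with the parametric rate, whether or not the model is regular.

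\subsection{Finite Memory}

The preceding proof used the independence of the hidden symbols given $\phi$, and they are not independent given $Y^m$. The next theorem overcomes this. Its proof splits one long sample into a hidden part and a side information part in many ways, and shows that these splits cannot all lose much information.

\begin{theorem}
\label{thm:master}
Let $a,b\ge0$ and $s\ge1$ be integers with $t\ge\max\{2,a+1\}s$ and $m\ge(b+1)s$. Let $M=\binom{a+b}{a}$. For every model,
\begin{align}
R^{n,m,t}&\le R^{n,t-s}+(a+1)\big(R^{n,s}-R^{n,t}\big)+\frac{R^{s,s}}M\label{eq:master1}\\
&\le(a+2)R^{n,s}+\frac{R^{s,s}}M.\label{eq:master2}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $\phi\sim w$ emit disjoint blocks $U_0,U_1,\dots,U_{a+b}$ of length $s$, a block $U_*$ of length $t-(a+1)s$, and a block $V$ of length $m-bs\ge s$. Let $\Omega$ consist of $\phi$ and all these blocks. For each $S\subseteq[a+b]$ of size $a$, with complement $S^c$, put
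\[
Z(S)=\big(U_0,U_*,(U_i)_{i\in S}\big),\qquad Y(S)=\big(V,(U_i)_{i\in S^c}\big).
\]
These strings are disjoint and have lengths $t$ and $m$. Given $\Omega$, draw independent strings $A_S$, where $A_S$ follows the conditional law of $X^n$ given $Z^t=Z(S)$. Write $\mathbf A$ for the collection of all $M$ of them.

By Lemma~\ref{lem:sym}, each $(A_S,Z(S),\phi,Y(S))$ has the law of $(X^n,Z^t,\phi,Y^m)$. Also, $A_S$ depends on $\Omega$ only through $Z(S)$. Lemma~\ref{lem:split} therefore gives
\begin{align}
I(A_S;\Omega|Y(S))&=R^{n,m,t}-R^{n,t},\nonumber\\
I(A_S;\Omega|U_i)&=R^{n,s}-R^{n,t}\triangleq\eta\qquad\text{for }i\in S\cup\{0\}.\label{eq:eta}
\end{align}
By Lemma~\ref{lem:count} (appendix),
\begin{equation}
I(\mathbf A;\Omega|V)\ge M\big(R^{n,m,t}-R^{n,t}-a\eta\big).
\label{eq:below}
\end{equation}

We now bound the same quantity from above. Let $\Omega'$ be $\Omega$ with $U_0$ removed. Then
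\begin{align*}
I(\mathbf A;\Omega|V)&=I(\mathbf A;U_0|V)+I(\mathbf A;\Omega|V,U_0)\\
&\le I(\Omega';U_0|V)+I(\mathbf A;U_0|\Omega')+I(\mathbf A;\Omega|V,U_0).
\end{align*}
The first term equals $I(\phi;U_0|V)=R^{s,m-bs}\le R^{s,s}$. The second equals $I(\mathbf A;\Omega|\Omega')$. As $\Omega'$ contains $t-s$ symbols of each $Z(S)$, Lemmas~\ref{lem:facts} and~\ref{lem:split} bound it by $M(R^{n,t-s}-R^{n,t})$. The third is at most $M\eta$ by Lemma~\ref{lem:facts} and~\eqref{eq:eta}.

Comparing with~\eqref{eq:below} and dividing by $M$ proves~\eqref{eq:master1}. Since $t-s\ge s$, \eqref{eq:master2} follows.
\end{IEEEproof}

We can now prove the upper bound in~\eqref{eq:main}.

\begin{theorem}
\label{thm:upper}
With $u$ and $\Lambda$ as in~\eqref{eq:Lambda}, every model satisfies
\[
R^{n,m,t}\le(2\Lambda+4)\,R^{n,\lfloor u/(2\Lambda+2)\rfloor}.
\]
\end{theorem}
\begin{IEEEproof}
Let $a=\lfloor2\Lambda\rfloor+1$ and $s=\lfloor u/(2\Lambda+2)\rfloor$, so that $(a+1)s\le u$. If $s=0$, the claim follows from $R^{n,m,t}\le R^n$.

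Otherwise, let $j=\max\{1,\lfloor m/t\rfloor\}$ and $b=aj$. Then $(b+1)s\le ju\le m$, so Theorem~\ref{thm:master} applies. Since $(1+j)^2\ge j+3\ge2+m/t$, we have
\[
M\ge(1+j)^a\ge(2+m/t)^{\Lambda}=\max\{1,u/n\}.
\]
By~\eqref{eq:ss}, $R^{s,s}/M\le R^{n,s}$. Hence $R^{n,m,t}\le(a+3)R^{n,s}\le(2\Lambda+4)R^{n,s}$.
\end{IEEEproof}

For long strings there is also an additive estimate, whose error does not depend on $n$.

\begin{corollary}
\label{cor:additive}
Let $t\ge2$ and $s=\min\{m,\lfloor t/2\rfloor\}$. For every model and every $n$,
\[
\big|R^{n,m,t}-R^{n,s}\big|\le2R^{s,s}.
\]
\end{corollary}
\begin{IEEEproof}
For $v\le v'$, Lemma~\ref{lem:mono} gives $R^{n,v}-R^{n,v'}\le R^{v'}-R^v=R^{v'-v,v}$. Thus $R^{n,t-s}-R^{n,t}\le R^{s,s}$, and~\eqref{eq:master1} with $a=b=0$ gives the upper bound.

If $s=\lfloor t/2\rfloor$, then $t-s\le2s$, and $R^{n,m,t}\ge R^{n,t}\ge R^{n,s}-2R^{s,s}$. If $s=m\le n$, then
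\[
R^{n,m,t}=R^n-I(X^n;Y^m)\ge R^n-R^s=R^{n,s}-R^{s,n}\ge R^{n,s}-R^{s,s}.
\]
If $s=m>n$, the lower bound holds because $R^{n,s}\le R^{s,s}$.
\end{IEEEproof}

When the expansion $R^s=\frac d2\log s+\text{const}+o(1)$ of~\cite{CB} holds, the error bound in Corollary~\ref{cor:additive} tends to $d$ bits.

\subsection{Maximin Redundancy}

The bounds above are uniform in the prior, so they pass to the maximin problem. For a fixed family, let $\underline R^n=\sup_wR^n$ and $\underline R^{n,m,t}=\sup_wR^{n,m,t}$. We state the result for families whose ordinary redundancy grows polynomially, a case to which~\eqref{eq:BF} does not apply.

\begin{corollary}
Suppose that $c_1j^\beta\le\underline R^j\le c_2j^\beta$ for all $j\ge1$, where $c_1>0$ and $0<\beta<1$. There is $c>0$, depending only on $c_1,c_2,\beta$, such that
\[
c\,\frac{n}{(n+u)^{1-\beta}}\le\underline R^{n,m,t}\le c_2(2\Lambda+4)^{2-\beta}\frac n{(n+u)^{1-\beta}}.
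\]
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:mono} gives $R^{n,s}\le\frac n{n+s}R^{n+s}\le c_2n(n+s)^{\beta-1}$. For $s=\lfloor u/(2\Lambda+2)\rfloor$ we have $n+s\ge(n+u)/(2\Lambda+3)$, so Theorem~\ref{thm:upper} gives the upper bound.

Next, let $v=n+2u$, and fix an integer $K$ with $c_1K^\beta\ge2c_2$. By Theorem~\ref{thm:lower},
\[
R^{n,m,t}\ge\frac n2r_v\ge\frac n{2Kv}\big(R^{Kv}-R^v\big)\ge\frac n{2Kv}\big(R^{Kv}-c_2v^\beta\big).
\]
Taking the supremum over $w$ gives the lower bound with $c=c_2/(4K)$.
\end{IEEEproof}

\section{Impact of Short Strings}
\label{sec:short}

The quantity $\Lambda$ is large only when the string to be compressed is much shorter than both $m$ and $t$. We now show that the loss in this regime is real.

Fix integers $D,N\ge1$ and a finitely supported distribution $\nu$ on $(0,1)$. Let $\F$ be the binary field. For $J\subseteq[D]$, let $\F^J\subseteq\F^D$ be the coordinate subspace, and let $E_J$ be the diagonal projection onto it.

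\begin{definition}
The \emph{hidden basis model} has parameter $\theta=(\mathbf p,B,W)$, whose three components are independent under the prior. The rates $p_1,\dots,p_D$ are i.i.d.\ with law $\nu$, the matrix $B$ is uniform on $GL_D(\F)$, and $W$ is uniform on $\F^{N\times D}$. To emit a symbol, the source draws an index set $J\subseteq[D]$ that contains each $j$ independently with probability $p_j$. It outputs
\[
(J,\ \Pi,\ W\Pi),\qquad\text{where }\Pi=BE_JB^{-1}.
\]
\end{definition}

The alphabet and the parameter set are finite. One may think of $(J,\Pi)$ as a header and of $W\Pi$ as a payload, which dominates the code length when $N$ is large.

Each string reveals $W$ on a subspace. Suppose $X^n$ involves a fraction $x$ of the dimensions, and the side information misses a fraction $y$. If both strings use the same basis, a fraction $xy$ remains to be described. If their bases are in general position, the fraction is $\min\{x,y\}$. For $D$ large enough, $t$ hidden symbols do not suffice to align the bases.

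Let $\xi(p)=1-(1-p)^n$ and $\beta_l(p)=\binom tlp^l(1-p)^{t-l}$.

\begin{lemma}
\label{lem:basis}
Let $P\sim\nu$. The hidden basis model satisfies $H(X^n|\theta)\le nD$ and
\begin{align}
\lim_{N\to\infty}\frac{R^{n,s}}{ND}&=E\big[\xi(P)(1-P)^s\big],\label{eq:same}\\
\liminf_{D\to\infty}\liminf_{N\to\infty}\frac{R^{n,m,t}}{ND}&\ge\sum_{l=0}^t\min\Big\{E\big[\xi(P)\beta_l(P)\big],\,E\big[(1-P)^m\beta_l(P)\big]\Big\}.\label{eq:cross}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given $\theta$, a symbol is determined by its index set, so $H(X^n|\theta)\le nD$. Let $J_X$ be the union of the index sets in $X^n$, and define $J_{\tilde X}$ and $J_Y$ likewise. Given $B$ and its index sets, $X^n$ is equivalent to the restriction of $W$ to $V_X=B\F^{J_X}$. For fixed subspaces $V,V'$,
\begin{equation}
H\big(W|_V\,\big|\,W|_{V'}\big)=N\big(\dim V-\dim(V\cap V')\big).
\label{eq:linear}
\end{equation}
The basis and the index sets are independent of $W$, and their entropy is bounded independently of $N$. Hence $R^{n,s}=N\,E|J_X\setminus J_{\tilde X}|+O(1)$ as $N\to\infty$, which proves~\eqref{eq:same}.

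To prove~\eqref{eq:cross}, we describe the posterior. Let $J_1,\dots,J_t$ be the index sets in $Z^t$. Put $T_j=\{i:j\in J_i\}$, and partition $[D]$ into the cells $C_T=\{j:T_j=T\}$ for $T\subseteq[t]$. The likelihood of symbols $(J_i,\Pi_i,Q_i)_{i\le t}$ is
\[
\prod_{j}p_j^{|T_j|}(1-p_j)^{t-|T_j|}\cdot\prod_i\mathbf 1\{BE_{J_i}B^{-1}=\Pi_i\}\cdot\prod_i\mathbf 1\{W\Pi_i=Q_i\}.
\]
Thus $p_1,\dots,p_D,B,W$ remain independent under the posterior. A matrix commutes with every $E_{J_i}$ exactly when it is block diagonal with respect to the cells. It follows that $\phi=(\mathbf p',B',W')$ can be generated by three steps, each with independent randomness:
\begin{enumerate}
\item Draw each $p_j'$ from the law of $p_j$ given $T_j$.
\item Set $B'=BG$, where $G$ is uniform among the invertible block diagonal matrices.
\item Let $W'$ agree with $W$ on $B\F^{[D]\setminus C_\emptyset}$, and with a fresh uniform matrix $W''$ on $B\F^{C_\emptyset}$.
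\end{enumerate}

Let $\mathcal H$ consist of $\mathbf p,\mathbf p',B,G$ and all index sets. Then $\mathcal H$, $W$ and $W''$ are independent. Given $\mathcal H$, the string $Y^m$ is equivalent to the restriction of $W'$ to
\[
V_Y=BG\F^{J_Y}=\bigoplus_TBG\F^{J_Y\cap C_T},
\]
and the summand indexed by $T$ lies in $B\F^{C_T}$. Hence $Y^m$ is a function of $(\mathcal H,W|_{V_Y},W'')$. By~\eqref{eq:linear},
\[
H(X^n|Y^m)\ge N\sum_TE\Big[x_T-\dim\big(\F^{J_X\cap C_T}\cap G\F^{J_Y\cap C_T}\big)\Big],
\]
where $x_T=|J_X\cap C_T|$.

Given all index sets, $G\F^{J_Y\cap C_T}$ is a uniform subspace of $\F^{C_T}$ of codimension $y_T=|C_T\setminus J_Y|$. It contains a fixed nonzero vector with probability at most $2^{-y_T}$. The intersection above thus has expected size at most $1+2^{x_T-y_T}$. By Jensen's inequality, its expected dimension is at most $\max\{x_T-y_T,0\}+1$. Therefore
\begin{equation}
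R^{n,m,t}\ge N\Big(\sum_TE\min\{x_T,y_T\}-2^t\Big)-nD .
\label{eq:cells}
\end{equation}

The triples $(T_j,\mathbf 1\{j\in J_X\},\mathbf 1\{j\notin J_Y\})$ are i.i.d.\ over $j$, and $(p_j',T_j)$ has the law of $(p_j,T_j)$. For $|T|=l$, the law of large numbers gives, in probability as $D\to\infty$,
\[
\frac{x_T}D\to E\big[\xi(P)P^l(1-P)^{t-l}\big],\qquad\frac{y_T}D\to E\big[(1-P)^mP^l(1-P)^{t-l}\big].
\]
Bounded convergence in~\eqref{eq:cells} now yields~\eqref{eq:cross}.
\end{IEEEproof}

When $\nu$ is a point mass at $p$, the right side of~\eqref{eq:cross} is $\min\{\xi(p),(1-p)^m\}$, whatever the value of $t$. To treat $m>t$ we use two rates. The slower one supplies directions that $Y^m$ misses and that $Z^t$ cannot separate from the others.

\begin{theorem}
\label{thm:failure}
For all $n,m,t$ with $u>n$, there is a model on a finite alphabet such that
\[
R^{n,m,t}\ge\frac15\exp\Big(\frac{\Lambda s}{5u}\Big)R^{n,s}>0\qquad\text{for all integers }0\le s\le u .
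\]
\end{theorem}
\begin{IEEEproof}
Let $\ell=\Lambda/5>0$, so that $u/n=(2+m/t)^{5\ell}$, and let $p=\ell/u$. Since $u\ge32^\ell\ge2\ell$, we have $p\le1/2$. Using $\ell\le2^\ell$,
\begin{equation}
\xi(p)\le np\le2^\ell(2+m/t)^{-5\ell}.
\label{eq:xi}
\end{equation}
We also use $1-z\ge4^{-z}$ for $0\le z\le1/2$.

Suppose first that $m\le t$, and let $\nu$ be the point mass at $p$. Then $(1-p)^m\ge4^{-\ell}\ge\xi(p)$. So the right side of~\eqref{eq:cross} is $\xi(p)$, while that of~\eqref{eq:same} is at most $\xi(p)e^{-\ell s/u}$.

Suppose next that $m>t$, and let $q=\ell/(t+m)<p$. Let $\nu$ give mass $c$ to $p$ and mass $ce^{-\ell}$ to $q$, where $c=1/(1+e^{-\ell})$. For $l\le2\ell$,
\[
e^{-\ell}(1-q)^m\frac{\beta_l(q)}{\beta_l(p)}\ge e^{-\ell}4^{-\ell}\Big(\frac qp\Big)^{l}\ge(4e)^{-\ell}\Big(1+\frac mt\Big)^{-2\ell}\ge\xi(p).
\]
The last step follows from~\eqref{eq:xi} and $(2+m/t)^3\ge27>8e$. Each term of~\eqref{eq:cross} with $l\le2\ell$ is therefore at least $c\,\xi(p)\beta_l(p)$. The binomial distribution $\beta_l(p)$ has mean $\ell$, so by Markov's inequality these terms sum to at least $c\,\xi(p)/2$. The right side of~\eqref{eq:same} is at most
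\[
c\,\xi(p)\big(e^{-\ell s/u}+e^{-\ell}\big)\le2c\,\xi(p)e^{-\ell s/u}.
\]

In both cases the ratio of the two limits is at least $\frac14e^{\ell s/u}$. There are finitely many values of $s$, so it suffices to take $D$, and then $N$, large enough.
\end{IEEEproof}

Theorem~\ref{thm:failure} shows that the length $u/(2\Lambda+2)$ in Theorem~\ref{thm:upper} is optimal to within a factor $O(\log\Lambda)$ as $\Lambda\to\infty$. This remains so if the multiplier $2\Lambda+4$ is replaced by any fixed polynomial in $\Lambda$. We also obtain the characterization announced in the introduction.

\begin{theorem}
\label{thm:dichotomy}
For any set $\mathcal T$ of triples $(n,m,t)$, the following are equivalent.
\begin{enumerate}
\item There is a constant $C\ge1$ such that, for every model and every triple in $\mathcal T$,
\[
\frac1C\,R^{n,\lceil Cm^\star\rceil}\le R^{n,m,t}\le C\,R^{n,\lfloor m^\star/C\rfloor}.
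\]
\item The quantity $\Lambda$ is bounded on $\mathcal T$.
\end{enumerate}
The equivalence also holds if only models on finite alphabets are considered.
\end{theorem}
\begin{IEEEproof}
Recall that $m^\star\le u\le3m^\star$. If $\Lambda\le\Lambda_0$ on $\mathcal T$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the first statement with $C=2\Lambda_0+6$.

Conversely, suppose $\Lambda\to\infty$ along a sequence in $\mathcal T$. Then $u\to\infty$. For any fixed $C\ge1$, the length $s=\lfloor m^\star/C\rfloor$ eventually lies between $u/(4C)$ and $u$. Theorem~\ref{thm:failure} then gives models with $R^{n,m,t}/R^{n,s}\ge\frac15e^{\Lambda/(20C)}\to\infty$.
\end{IEEEproof}

For example, take $n=1$, which is the compression of one packet, and let $t\to\infty$. The law holds up to constants if $m\ge t^{1+\epsilon}$ for a fixed $\epsilon>0$. It fails if $m=t$, and even if $m=t(\log t)^{100}$.

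The next theorem measures the failure when the correlated memory is $\kappa$ times as long as the memory it replaces.

\begin{theorem}
\label{thm:exponent}
Let $\kappa\ge1$ and $s\ge3n$ be integers, let $m=\kappa s$, and let $t\ge2m(s/n)^{1/\kappa}$. Then
\[
\Big(\frac{m/n}{\ln(m/n)}\Big)^{1/\kappa}\le\sup\frac{R^{n,m,t}}{R^{n,s}}\le\kappa\Big(\frac sn\Big)^{1/\kappa}+3,
\]
where the supremum is over all models with $R^{n,s}>0$. The lower bound holds for every $t$. For fixed $\kappa$ and $t$ as above, the supremum is thus $(m/n)^{1/\kappa+o(1)}$ as $m/n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $\rho=(s/n)^{1/\kappa}$, $b=\kappa-1$ and $a=\lceil b\rho\rceil$. Then $\max\{2,a+1\}\le b\rho+2\le2\kappa\rho$, so Theorem~\ref{thm:master} applies. Also $M\ge\rho^b$. By~\eqref{eq:master2} and~\eqref{eq:ss}, the ratio is at most $a+2+\rho^{\kappa-b}\le\kappa\rho+3$.

For the lower bound, let $v=m/n\ge3$, and let $x\in(0,1)$ solve $x=(1-x)^v$. The function $z-(1-z)^v$ is increasing, and it is nonnegative at $z=(\ln v)/v$. Hence
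\begin{equation}
x\le\frac{\ln v}{v}.
\label{eq:x}
\end{equation}
Let $\nu$ be the point mass at the $p$ with $\xi(p)=x$. Then $(1-p)^m=x$ as well. The right side of~\eqref{eq:cross} is $x$, and that of~\eqref{eq:same} is $x^{1+1/\kappa}$. The supremum is therefore at least $x^{-1/\kappa}$.
\end{IEEEproof}

\section{Side Information Gain}
\label{sec:gain}

Let the alphabet be finite and let $h>0$. We use the side information gain of~\cite{BF19}, with code lengths averaged over the prior:
\[
g^{n,m,t}\triangleq\frac{H(X^n)}{H(X^n|Y^m)},\qquad g^{n,m}\triangleq\frac{H(X^n)}{H(X^n|\tilde X^m)},\qquad\widehat g^{\,n}\triangleq\frac{H(X^n)}{nh}.
\]
These are the gains from a correlated source, from the same source, and from exact knowledge of the source. The next theorem gives a sufficient memory size in terms of the ordinary redundancy alone.

\begin{theorem}
\label{thm:memory}
Let $0<\delta<1$. For every model on a finite alphabet with $h>0$,
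\[
(2\Lambda+3)^2\,\frac{R^u}{u}\le\delta h\quad\Longrightarrow\quad g^{n,m,t}\ge(1-\delta)\,\widehat g^{\,n}.
\]
\end{theorem}
\begin{IEEEproof}
Let $s=\lfloor u/(2\Lambda+2)\rfloor$, so that $u/(2\Lambda+2)\le s+1\le u$. By Lemma~\ref{lem:mono},
\[
\frac{R^{n,s}}n\le r_s\le\frac{R^{s+1}}{s+1}\le(2\Lambda+2)\frac{R^u}u .
\]
Theorem~\ref{thm:upper} then gives $R^{n,m,t}\le\delta nh$. Hence $g^{n,m,t}/\widehat g^{\,n}=nh/(nh+R^{n,m,t})\ge1-\delta$.
\end{IEEEproof}

On the other hand, no finite degree of correlation guarantees, for all models, that a memory adequate for the same source retains any of its value.

\begin{theorem}
\label{thm:nogain}
Let $m\ge3n$ and $0<\delta<1$. For every $t$, there is a model on a finite alphabet with
\[
g^{n,m}\ge(1-\delta)\frac{m/n}{\ln(m/n)}\qquad\text{and}\qquad g^{n,m,t}\le1+\delta .
\]
\end{theorem}
\begin{IEEEproof}
Take $x$ and $\nu$ as in the proof of Theorem~\ref{thm:exponent}. Divide all entropies by $ND$, and let $N$ and then $D$ tend to infinity. By Lemma~\ref{lem:basis}, $H(X^n)$ tends to $x$ and $H(X^n|\tilde X^m)$ tends to $x^2$, while $H(X^n|Y^m)$ has lower limit at least $x$. The claim follows from~\eqref{eq:x}.
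\end{IEEEproof}

The model in Theorem~\ref{thm:nogain} depends on $(n,m,t)$ and has a very large alphabet. There is thus no conflict with~\eqref{eq:BF}, which concerns a fixed regular family.

\section{A Case Study with Hidden Markov Packets}
\label{sec:case}

Let each symbol be a packet of $L$ letters from an alphabet of size $k$, generated by a hidden Markov chain with $K$ states that restarts for each packet. The initial, transition and emission probabilities are unknown and have an arbitrary prior. This family is not identifiable, its Fisher information can be singular, and its chains need not mix.

Consider $u$ packets together with their hidden states. The counts of initial states, transitions and emissions form a sufficient statistic. There are $d=K+K^2+Kk$ counts, each between $0$ and $uL$. By data processing,
\[
R^u\le d\log(uL+1).
\]
Since $\Lambda\le\log u$, Theorem~\ref{thm:memory} shows that a fraction $1-\delta$ of the largest possible gain is achieved, for every $n$, once
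\[
u\ge\frac d{\delta h}\,(2\log u+3)^2\log(uL+1).
\]
Here $h>0$ is the average entropy of a packet. Up to logarithmic factors, this is the memory threshold of order $d/(\delta h)$ obtained in~\cite[Theorem~4]{BF19} for regular families. It now holds at finite lengths for hidden Markov packets under every prior.

\section{Conclusion}
\label{sec:conclusion}

We compared side information from a correlated source with side information from the source being compressed, for all memoryless families and all priors. The effective length $m^\star$ is correct up to constant factors exactly when $\Lambda$ is bounded, and up to factors $O(1+\Lambda)$ in general. With unlimited memory, a chord inequality replaces the Gaussian calculation and recovers its constant. With finite memory and short strings, correlated side information can be almost useless even though the same amount of data from the source itself is very valuable.

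Three questions remain open. We do not know whether the multiplier $2\Lambda+4$ in Theorem~\ref{thm:upper} can be made constant while the length stays of order $u/\Lambda$. We have not determined the exponent in Theorem~\ref{thm:exponent} when $t$ is comparable to $m$. Finally, our proofs use independence across symbols, and they do not cover a single long trajectory of a source with memory.

\appendix

All mutual informations that are subtracted below are finite, because each is at most $I(\mathbf A;\Omega)$.

\begin{lemma}
\label{lem:facts}
If $A$ is independent of $(V,V')$ given $\Omega$, then
\begin{equation}
I(A;\Omega|V)=I(A;V'|V)+I(A;\Omega|V,V').
\label{eq:F1}
\end{equation}
In particular, each term on the right is at most $I(A;\Omega|V)$. If $A_1,\dots,A_M$ are independent given $\Omega$, and $V$ is a function of $\Omega$, then
\begin{equation}
I(A_1,\dots,A_M;\Omega|V)\le\sum_iI(A_i;\Omega|V).
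\label{eq:F2}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For~\eqref{eq:F1}, expand $I(A;\Omega,V'|V)$ in both orders and use $I(A;V'|V,\Omega)=0$. For~\eqref{eq:F2}, apply the chain rule, and use~\eqref{eq:F1} to remove $A_1,\dots,A_{i-1}$ from the conditioning in the $i$th term.
\end{IEEEproof}

\begin{lemma}
\label{lem:count}
Let $a,b\ge0$ be integers and $\eta\ge0$. Let $V,U_1,\dots,U_{a+b}$ be functions of $\Omega$. Let $\mathbf A=(A_S)$ be random variables indexed by the subsets $S\subseteq[a+b]$ of size $a$, independent given $\Omega$, with $I(A_S;\Omega)<\infty$. Suppose that
\[
I(A_S;\Omega|U_i)\le\eta\qquad\text{whenever }i\in S .
\]
Then
\[
I(\mathbf A;\Omega|V)\ge\sum_S\Big[I\big(A_S;\Omega\,\big|\,V,(U_i)_{i\in S^c}\big)-a\eta\Big].
\]
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:F2}, $I(\mathbf A;\Omega)<\infty$. We use induction on $a+b$, for all $V$ at once. If $a=0$ or $b=0$, there is a single set $S$, and the claim follows from~\eqref{eq:F1}.

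Otherwise, let $\mathbf A_1$ consist of the $A_S$ with $1\in S$, and let $\mathbf A_0$ consist of the rest. Using~\eqref{eq:F1} twice,
\begin{align*}
I(\mathbf A;\Omega|V)&=I(\mathbf A;U_1|V)+I(\mathbf A;\Omega|V,U_1)\\
&\ge I(\mathbf A_1;U_1|V)+I(\mathbf A_0;\Omega|V,U_1)\\
&=I(\mathbf A_1;\Omega|V)-I(\mathbf A_1;\Omega|V,U_1)+I(\mathbf A_0;\Omega|V,U_1).
\end{align*}
By Lemma~\ref{lem:facts} and the hypothesis, $I(\mathbf A_1;\Omega|V,U_1)\le\sum_{S\ni1}\eta$.

Write $\gamma_S=I(A_S;\Omega|V,(U_i)_{i\in S^c})$. We apply the induction hypothesis twice on the index set $\{2,\dots,a+b\}$. With parameters $(a-1,b)$ and conditioning $V$, it gives
\[
I(\mathbf A_1;\Omega|V)\ge\sum_{S\ni1}\big[\gamma_S-(a-1)\eta\big].
\]
With parameters $(a,b-1)$ and conditioning $(V,U_1)$, it gives
\[
I(\mathbf A_0;\Omega|V,U_1)\ge\sum_{S\not\ni1}\big[\gamma_S-a\eta\big].
\]
Combining the three estimates completes the induction.
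\end{IEEEproof}

\end{document}
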